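# A phase transition in spline-based conditional quantile correlation screening and the spurious agreement of its lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

The B-spline estimate of a conditional quantile correlation is not itself a correlation, because its denominator can vanish. We determine what this does to the top of a screening list. The index variable has a density bounded above and below. The $p$ noise predictors are independent, and are either Gaussian ($\alpha=2$) or symmetric and log-concave with tail exponent $1\le\alpha<2$. With $n$ observations and $L\le n^{1/3}$ splines of degree at least two, there is an explicit sharp threshold for $\log p$, of order $(n/L)^{\alpha/2}$. Below it, all noise utilities are $O_p\{(L+\log p)/n\}$. Above it, and up to $\log p=O(n/L)$, the leading ones are exponentially large. This gives a counterexample to published consistency theorems for the method.

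We then take a response independent of all covariates and compare the lists obtained at two quantile levels. For complete data and $\log p\gg L+\log n$, the lists are disjoint below the threshold. Above it, lists of growing length share a positive fraction of their members. For Gaussian predictors this fraction tends to $1-(2/\pi)\sqrt{1-r^2}$, where $r$ is the correlation of the two quantile scores.

**Keywords:** B-spline; Conditional quantile correlation; Phase transition; Ultrahigh dimensional screening.

## 1 Introduction

In the varying coefficient model
$$Y=\beta_0(T)+\sum_j\beta_j(T)X_j+\varepsilon ,$$
the number of candidate predictors may far exceed the sample size. It is then customary to rank them by a marginal utility and keep the first $d$, following [2]. Utilities adapted to the index variable $T$ were proposed in [3] and [4]. Building on the quantile correlation of [5], Xia, Li and Fu [1] introduced the conditional quantile correlation (CQC) utility
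$$u_j=\mathbb E\big[\mathrm{corr}^2\{I(Y>Q_{\tau,Y}),X_j\mid T\}\big],$$
together with a version for censored data. They estimate it by fitting four conditional moments with least squares B-splines, which is much faster than the kernel smoothing of [4].

Table 2 of [1] shows a curious pattern. Among 22,283 genes, the CQC lists at $\tau=0.25$ and $\tau=0.5$ share 8 of their first 20 members and 28 of their first 72. Yet neither shares more than two genes with any competing list. This suggests a question: *how much do two CQC lists agree when there is nothing to find?* One expects them not to agree at all, since the extremes of imperfectly correlated Gaussian statistics are asymptotically independent [6]. We show that this expectation is right up to a critical dimension and wrong beyond it.

Several earlier works are related. The theory in [1, 3, 4], and in later work such as [7], gives sufficient conditions on the dimension and does not locate a point of failure. The effect of heavy tails on variable ranking was studied in [8], and correlation discoveries that persist across independent samples in [9]. It is known that smoothers with negative weights can return negative variance estimates [10], and that small random denominators can give local polynomial estimators infinite variance [11]. To our knowledge, the consequences for screening have not been worked out.

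This paper makes three contributions, under the conditions summarized in the abstract. Firstly, we find the critical value of $\log p$, including its leading constant, and the size of the leading noise utilities on both sides of it. Secondly, we show that for Laplace predictors it lies inside the range claimed in [1], so that Theorems 2.1(i), 2.1(iii), 2.2 and 2.3 there do not hold as stated. (Numbering refers to the accepted version.) Thirdly, we obtain the limiting overlap of two lists in the absence of signal. For Gaussian predictors it jumps from zero to a constant that depends on neither the basis nor the design. The constant is $0.480$ for the levels $0.25$ and $0.5$, and it is $1-2/\pi\approx0.363$ even for two *independent* responses.

Section 2 presents the threshold and Section 3 the overlap laws. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

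## 2 The Critical Dimension of CQC Screening

### 2.1 Screening Methods

Let $\mathbf B$ be the $n\times L$ matrix of B-splines evaluated at $T_1,\dots,T_n$, and let $H=(w_{ik})=\mathbf B(\mathbf B'\mathbf B)^{-1}\mathbf B'$. The rows $w_i'$ of $H$ sum to one. Put
$$M_i=\mathrm{diag}(w_i)-w_iw_i',\qquad m=n/L .$$
The response enters through a score vector $a\in[0,1]^n$. For complete data, $a_k=I(Y_k>\widehat Q_{\tau,Y})$. For censored data, $a_k$ is $I(\widetilde Y_k<\widehat Q_{\tau,Y})$ times the redistribution-of-mass weight of [1]. For a predictor column $x\in\mathbb R^n$, define
$$V_i(x)=x'M_ix,\qquad N_i(x)=a'M_ix,\qquad D_i=a'M_ia .$$
Both empirical utilities of [1], its equations (10) and (17), take the form
$$\widehat u(x)=\frac1n\sum_{i=1}^n\frac{N_i(x)^2}{D_i\,V_i(x)} .\tag{1}$$

The estimated correlation is undefined when a fitted variance is not positive. We then discard the predictor by setting $\widehat u(x)=0$. Thus every large utility below belongs to a predictor for which the formulas of [1] are well defined. We write $\widehat u_j$ for the utility of $X_j$, and $\widehat u_{(1)}\ge\widehat u_{(2)}\ge\cdots$ for the ordered values of $\widehat u_1,\dots,\widehat u_p$.

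### 2.2 Theoretical Properties

We use the following conditions.

**(A1)** The $T_i$ are i.i.d. on $[0,1]$ with a density bounded away from zero and infinity. The splines have fixed degree at least two and simple knots whose spacings have bounded ratios. Their number $L\le n^{1/3}$ may be fixed or growing.

**(A2)** The noise predictors $X_1,\dots,X_p$ are i.i.d. with density $f$. They are independent of $T$, of the response data and of any other predictors. Either $f$ is standard normal, and we set $\alpha=2$; or $f$ is symmetric and log-concave with variance one, and $-\log f(t)\sim b|t|^\alpha$ as $|t|\to\infty$ for some $b>0$ and $1\le\alpha<2$.

**(A3)** For some $c>0$, $P(\min_iD_i\ge c)\to1$.

*Remark 1:* Condition (A2) covers the Laplace and logistic laws and implies the tail condition (C2) of [1]. Active predictors may be present in addition to $X_1,\dots,X_p$. Condition (A3) says that the response side of the denominator causes no difficulty.

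Let $w_*=\max_{i,k}(-w_{ik})$ be the size of the most negative weight, and define
$$\Lambda=\begin{cases}b\,w_*^{-\alpha/2},&\alpha<2,\\[2pt] \min_i\max_\lambda\tfrac12\log\det(I+2\lambda M_i),&\alpha=2,\end{cases}\tag{2}$$
where $\lambda\ge0$ ranges over the values for which $I+2\lambda M_i$ is positive definite. Given $f$, this number is determined by $T_1,\dots,T_n$. Hypotheses involving $\Lambda$ are understood to hold with probability tending to one.

**Theorem 2.1.** *(Phase Transition) Assume (A1)–(A3), and fix $\epsilon\in(0,1)$ and $K>0$. Then $\Lambda\asymp m^{\alpha/2}$ with probability tending to one, and the following hold.*

*(i) If $\log p\le(1-\epsilon)\Lambda$, then with probability tending to one no noise predictor is discarded, and*
$$\max_{j\le p}\widehat u_j=O_p\Big(\frac{L+\log p}{n}\Big).$$

*(ii) If $(1+\epsilon)\Lambda\le\log p\le Km$, then*
$$\max_{j\le n}\big|\log\widehat u_{(j)}-(\log p-\Lambda)\big|=o_p(\Lambda).$$

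*Remark 2:* The bound in (i) tends to zero if $\alpha<2$ or $L\to\infty$. In (ii), at least $n$ noise predictors have exponentially large utilities, although the population utility never exceeds one. A list of length $d\le n$ then contains no predictor whose estimated utility is bounded, however strong its signal.

**Corollary 2.2.** *(Failure of Ranking Consistency) Let $Y=(1+T)X_0+\varepsilon$, where $T\sim U(0,1)$, $X_0\sim U(-1,1)$ and $\varepsilon\sim N(0,1)$ are independent. Add $p=\lfloor e^{\sqrt n}\rfloor$ independent Laplace predictors with variance one. Use $\tau=1/2$ and $L\asymp n^{1/10}$ cubic splines with equally spaced knots. The hypotheses of Theorems 2.1–2.3 of [1] hold with $\kappa=1/16$. However, with probability tending to one, at least $n$ noise predictors have $\widehat u_j>\exp(\sqrt n/2)$ and rank above $X_0$. The conclusions of Theorems 2.1(i), 2.1(iii), 2.2 and 2.3 of [1] therefore fail.*

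## 3 Agreement between Two Screening Lists

Apply (1) to the same $p$ noise predictors with two score vectors $a^{(1)}$ and $a^{(2)}$. Let $\widehat{\mathcal M}_s$ contain the $d$ predictors with the largest utilities $\widehat u^{(s)}_j$, with ties broken by index. The absence of signal is expressed as follows.

**(A4)** There are i.i.d. vectors $A_k=(A_k^{(1)},A_k^{(2)})\in[0,1]^2$, with a fixed law and positive variances, such that $\|a^{(s)}-A^{(s)}\|^2=O_p(\sqrt n)$ for $s=1,2$. The sequence $(a_k^{(1)},a_k^{(2)},A_k)_{k\le n}$ is exchangeable and independent of the index variables and the predictors.

Let $r$ be the correlation between $A_1^{(1)}$ and $A_1^{(2)}$.

*Remark 3:* For complete data with continuous responses independent of all covariates, (A4) holds with $A_k$ computed from the population quantiles. Two cases are of particular interest:

- **Case (a):** one response and two fixed levels $\tau_1<\tau_2$. Here $r^2=\tau_1(1-\tau_2)/\{\tau_2(1-\tau_1)\}$.
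- **Case (b):** two independent responses. Here $r=0$.

Condition (A4) also covers censored scores, provided that the Kaplan–Meier estimator is uniformly root-$n$ consistent up to a point beyond the quantiles, the quantile estimates are root-$n$ consistent, and $\widetilde Y$ has a bounded density near the quantiles. Indeed, only $O_p(\sqrt n)$ indicators then change, and the remaining scores change by $O_p(n^{-1/2})$.

**Theorem 3.1.** *(Disjoint Lists) Assume (A1) and (A2), with complete data in Case (a) or (b). If $d\le n$, $L+\log n=o(\log p)$ and $\log p\le(1-\epsilon)\Lambda$ for a fixed $\epsilon>0$, then*
$$P(\widehat{\mathcal M}_1\cap\widehat{\mathcal M}_2=\emptyset)\to1 .$$

To describe the other side of the threshold, let $(\xi^{(1)},\xi^{(2)})$ be $A_1$ with standardized components. Let $(Z_1,Z_2)$ be an independent standard bivariate normal vector with correlation $r$. Define
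$$\Omega(\gamma)=\mathbb E\min_{s=1,2}\big(\sqrt\gamma\,\xi^{(s)}+\sqrt{1-\gamma}\,Z_s\big)^2,\qquad \gamma_i=\frac{w_*}{w_*+w_{ii}} .$$

**Theorem 3.2.** *(Overlap Law) Assume (A1), (A2) and (A4). Let $d\to\infty$, $d\le n$ and $(1+\epsilon)\Lambda\le\log p\le Km$ for fixed $\epsilon,K>0$.*

*(i) If $\alpha=2$, then*
$$\frac{|\widehat{\mathcal M}_1\cap\widehat{\mathcal M}_2|}{d}\ \xrightarrow{\ P\ }\ 1-\frac2\pi\sqrt{1-r^2}.$$

*(ii) If $\alpha<2$, then*
$$\frac{|\widehat{\mathcal M}_1\cap\widehat{\mathcal M}_2|}{d}=\sum_{i=1}^n\omega_i\,\Omega(\gamma_i)+o_p(1).$$
*The probability weights $\omega_i$ depend only on $f$ and the design, and concentrate on rows with $\min_kw_{ik}=-\{1+o(1)\}w_*$. The sum is at least $1-\sqrt{1-r^2}$, and it stays bounded away from zero also when $r=0$.*

*Remark 4:* Above the threshold, a predictor reaches the top because one $V_i(x)$ is extremely small. The factor $1/V_i(x)$ has tail index one and does not involve the response, so both lists inherit it. An expected minimum such as $\Omega$ is the usual tail dependence coefficient of a vector multiplied by a common heavy-tailed scale [12]. The work lies in showing that (1) has this structure on an exponentially rare event, and in finding the law of the numerators on that event.

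## 4 Examples

### 4.1 Uniform Design

The simulations of [1] use a uniform index variable and $L=4$. Four cubic B-splines span the cubic polynomials. Hence $nw_{ik}=G(2T_i-1,2T_k-1)+o_p(1)$ uniformly, where
$$G(s,t)=\sum_{j=0}^3(2j+1)P_j(s)P_j(t)$$
and the $P_j$ are the Legendre polynomials. By their product formula, $G(s,t)$ is the average of $G(1,z)$ over $z=st+\sqrt{(1-s^2)(1-t^2)}\cos\phi$, $0\le\phi\le\pi$.

On $[-1,1]$, the function $G(1,z)=(35z^3+15z^2-15z-3)/2$ attains its minimum $-4$ only at $z=-1$. Thus $G$ is minimized only at $st=-1$, and $G(1,1)=G(-1,-1)=16$. For Laplace predictors $b=\sqrt2$, so
$$\Lambda=\{1+o_p(1)\}\sqrt{n/2},$$
and the overlap above the threshold tends to $\Omega(1/5)$.

### 4.2 Lung Cancer Data

For complete data at the levels $0.25$ and $0.5$ we have $r^2=1/3$, and Theorem 3.2(i) gives $0.480$. The fractions reported in [1] are $0.40$ and $0.39$. This comparison is only suggestive. Those data are censored, the genes are dependent, $n=440$ is moderate, and we have not reanalysed them. The theorem does show that agreement of this size need not indicate signal. It also suggests a check: rerun the screening with a permuted response and see how much of the list returns.

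## 5 Concluding Remarks

The instability comes entirely from the denominator. If $V_i$ is replaced by $\max(V_i,c)$ for a constant $c>0$, the proof of Theorem 2.1(i) gives the same bound throughout $\log p=O(n/L)$. For Laplace noise this squares the range of $\log p$ over which the bound holds, at no computational cost. Our results do not cover dependent noise predictors or polynomial tails, and the overlap laws do not cover responses that depend on $T$.

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Under (A1), with probability tending to one, the $T_i$ are at least $n^{-3}$ apart, and every interval $I\subset[0,1]$ with $|I|\ge n^{-1}\log^2n$ contains between $cn|I|$ and $Cn|I|$ of them. We condition on a sequence of such designs.

### A.1 Spline weights

**Lemma A.1.** *Uniformly in the indices:*

*(a) $|w_{ik}|\le Cm^{-1}e^{-cL|T_i-T_k|}$, $\sum_k|w_{ik}|\le C$ and $w_{ii}=\|w_i\|^2\asymp1/m$;*

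*(b) $|w_{ik}-w_{il}|\le CLm^{-1}|T_k-T_l|$;*

*(c) $\min_kw_{ik}\le-c/m$;*

*(d) if $i\ne l$ and $c_1^2+c_2^2=1$, then $|c_1w_{ik}+c_2w_{lk}|\ge n^{-5}$ for at least $cm$ indices $k$.*

*Proof.* By Markov's polynomial inequality, on each knot interval a spline exceeds half its maximum modulus on a subinterval of length $c/L$. That subinterval contains at least $cm$ design points. With the stability of the B-spline basis [13], this shows that all eigenvalues of $\mathbf B'\mathbf B$ are of order $m$. The inverse of a band matrix with bounded bandwidth and condition number decays exponentially off the diagonal [14]. This gives (a), and Markov's inequality gives (b).

Since $H$ reproduces quadratics, $\sum_kw_{ik}(T_k-T_i)^2=0$. By (a) and (b), the positive terms sum to at least $cL^{-2}$. With $\omega=-\min_kw_{ik}$, the negative terms have total size at most
$$\sum_k(\omega|w_{ik}|)^{1/2}(T_k-T_i)^2\le C\sqrt{\omega m}\,L^{-2}.$$
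This proves (c).

For (d), the numbers $g_k=c_1w_{ik}+c_2w_{lk}$ are values of a spline. They satisfy $\sum_kg_k(T_k-T_l)=c_1(T_i-T_l)$ and $\sum_kg_k(T_k-T_i)=c_2(T_l-T_i)$. Hence $\max_k|g_k|\ge n^{-4}/2$, and the first observation of the proof applies. ∎

### A.2 How a fitted variance becomes small

Let $x$ have i.i.d. coordinates with density $f$. Put
$$V_*=\min_iV_i,\qquad P_0=P(V_*\le0),\qquad R=\max_i\sum_k|w_{ik}|x_k^2,\qquad v_i=\frac{M_ix}{\|M_ix\|}.$$
Call an event *negligible* if its probability is at most $P_0\exp(-n^c)$ for some $c>0$. Let $\mathcal J_k(\eta)$ be the set of $x$ for which
$$|w_*x_k^2-1|,\qquad \max_{l\ne k}w_*x_l^2,\qquad \max_i\Big|\sum_{l\ne k}w_{il}x_l^2-1\Big|,\qquad\max_i\Big|\sum_{l\ne k}w_{il}x_l\Big|$$
are all at most $\eta$.

**Lemma A.2.** *(a) We have $\Lambda\asymp m^{\alpha/2}$, $P_0\ge e^{-\Lambda-o(\Lambda)}$ and $P(R>C)\le e^{-2\Lambda}$. For each $\epsilon>0$ there is $\eta>0$ with $P(V_*\le\eta)\le e^{-(1-\epsilon)\Lambda}$.*

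*(b) Fix $\eta>0$ and a unit vector $e$. Outside a negligible event, whose bound is uniform in $e$, every $i$ with $V_i\le1/m$ satisfies $\|M_ix\|^2\asymp1/m$ and the following. If $\alpha=2$, then $|e'v_i|\le\eta$. If $\alpha<2$ and $k$ maximizes $|x_k|$, then $x\in\mathcal J_k(\eta)$ and*
$$|w_{ik}/w_*+1|\le\eta,\qquad|v_{ik}^2-\gamma_i|\le\eta,\qquad\Big|\sum_{l\ne k}e_lv_{il}\Big|\le\eta .$$

*Proof for $\alpha=2$.* The bound on $R$ is a chi-square Chernoff bound, and $\|M_ix\|^2\le CR/m$.

Fix $i$ and drop it from the notation. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M$, and $w_{(1)}\le\dots\le w_{(n)}$ the ordered weights. By interlacing, $\mu_k\le w_{(k)}\le\mu_{k+1}$. Also $\|M\|\le C/m$, $\mathrm{tr}\,M=1-w_{ii}$ and $\mathrm{tr}\,M^2\asymp1/m$.

Let $\lambda$ maximize $\frac12\log\det(I+2\lambda M)$, and call the maximum $J$. Lemma A.1(c) gives $\lambda\le Cm$, so $J\le\lambda\,\mathrm{tr}\,M\le Cm$. Evaluating the function at a small multiple of $m$ gives $J\ge cm$.

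We first bound $\Sigma=(I+2\lambda M)^{-1}$. Stationarity gives $\sum_k\mu_k/(1+2\lambda\mu_k)=0$. Together with interlacing, this yields
$$\sum_{k:\,w_k<0}\frac{|w_k|}{1+2\lambda w_k}\le\sum_k\max(\mu_k,0)\le C .$$
Put $g=1+2\lambda w_{(1)}>0$. By Lemma A.1(b), $w_{(j)}\le w_{(1)}+Cj/m^2\le-c/m$ for $\log^3n\le j\le c'm$, with $c'$ small. The left side above is therefore at least $\sum_jc/(mg+Cj)$ over this range. That sum diverges if $g\to0$, so $g\ge c$.

Hence $\Delta=\mathrm{diag}\{(1+2\lambda w_k)^{-1}\}$ has entries of order one. Set $\theta=1-2\lambda w'\Delta w$, which also equals $\sum_kw_k/(1+2\lambda w_k)$. Then $\det(I+2\lambda M)=\theta/\det\Delta$. Differentiating its logarithm shows that stationarity is equivalent to $\theta=\|\Delta w\|$. By the Sherman–Morrison formula,
$$\Sigma=\Delta+2\lambda\,\Delta ww'\Delta/\theta,\qquad\|\Sigma\|\le C+2\lambda\|\Delta w\|\le C\sqrt m .\tag{3}$$

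Let $\widetilde P=N(0,\Sigma)$, so that $dP/d\widetilde P=e^{-J+\lambda V}$. In particular, $P(V\le\eta)\le e^{-J+Cm\eta}$. Under $\widetilde P$ we have $V=\sum_k\nu_k(z_k^2-1)$, where the $z_k$ are independent standard normal and $\nu_k=\mu_k/(1+2\lambda\mu_k)$. By (3), $|\nu_1|\le Cm^{-1/2}$. By interlacing, $|\nu_k|\le C/m$ for $k\ge2$, and $\sum_{k\ge2}\nu_k^2\asymp1/m$.

Condition on $z_1\in[-1,1]$ and apply the Berry–Esseen theorem, whose error here is $O(m^{-1/2})$. This gives $\widetilde P(-m^{-3/4}\le V\le0)\ge cm^{-1/4}$, and so
$$P_0\ge P(V\le0)\ge\exp(-J-Cm^{1/4}).\tag{4}$$
A union bound over $i$ completes (a).

Under $\widetilde P$, the variable $e'Mx$ is centred normal with variance at most $\|M\|^2\|\Sigma\|\le Cm^{-3/2}$. Also $\|Mx\|^2\ge c\sum_k\mu_k^2z_k^2\ge c/m$, except with probability $e^{-cm}$. Thus the two remaining claims of (b) fail with $\widetilde P$-probability at most $3\exp(-c\eta^2\sqrt m)$. On $\{V\le1/m\}$ we have $dP/d\widetilde P\le Ce^{-J}$, so (4) shows that their failure is negligible.

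*Proof for $\alpha<2$.* This case follows the single big jump principle [15]. By Lemma A.1, $w_*\asymp1/m$, so $\Lambda\asymp m^{\alpha/2}$.

Choose $(i,k)$ with $w_{ik}=-w_*$. Then $V_i\le\sum_{l\ne k}w_{il}x_l^2-w_*x_k^2$. The sum tends to one in probability and is independent of $x_k$. Hence $P_0\ge e^{-\Lambda-o(\Lambda)}$.

Let $\mathcal L=\{l:|x_l|>\log^2n\}$ and $U=b\sum_{l\in\mathcal L}|x_l|^\alpha$. For fixed $0<\theta<1$ we have $\mathbb Ee^{\theta U}\le(1+e^{-c\log^2n})^n\to1$. Thus, for fixed $t>0$,
$$P(U>t\Lambda)\le e^{-t\Lambda+o(\Lambda)} .\tag{5}$$

Put $\tilde x_l=x_lI(l\notin\mathcal L)$. By Hoeffding's inequality, outside an event of probability $Cn\exp(-c\eta^2m/\log^8n)\le e^{-3\Lambda}$, the quantities
$$\sum_lw_{il}\tilde x_l,\quad\sum_lw_{il}(\tilde x_l^2-1),\quad\sum_l|w_{il}|(\tilde x_l^2-1),\quad m\sum_lw_{il}^2(\tilde x_l^2-1),\quad\sqrt m\sum_le_lw_{il}\tilde x_l$$
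are at most $\eta$ in modulus for every $i$. Suppose that this holds and that $U\le3\Lambda$.

The coordinates in $\mathcal L$ contribute at most $CU/m=o(1)$ to $w_i'x$. With $y_l=w_*x_l^2$ we have $\sum_{\mathcal L}y_l^{\alpha/2}=U/\Lambda$. Therefore $R\le C$ and, for small $\eta$,
$$V_i\ge1-2\eta+\sum_{l\in\mathcal L}\frac{w_{il}}{w_*}\,y_l\ge1-2\eta-(U/\Lambda)^{2/\alpha}.\tag{6}$$
Together with (5), this proves (a).

For (b), the event $U>(1+\eta)\Lambda$ is negligible. Outside it, $V_i\le1/m$ and (6) imply
$$1-3\eta\le\sum_{\mathcal L}y_l\le(1+\eta)\,y_k^{1-\alpha/2}.$$
It follows that $y_k=1+O(\eta)$ and $\sum_{\mathcal L\setminus\{k\}}y_l=O(\eta)$. Then (6) gives $w_{ik}=-w_*\{1+O(\eta)\}$.

Now $(M_ix)_l=w_{il}(x_l-w_i'x)$. Its $k$th coordinate has square $w_*\{1+O(\eta)\}$. The other coordinates form a vector within distance $O(\sqrt{\eta/m})$ of $(w_{il}\tilde x_l)_l$, whose squared norm is $w_{ii}+O(\eta/m)$. All claims follow with $O(\sqrt\eta)$ in place of $\eta$, which suffices. ∎

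### A.3 The tail of the utility

Put $\zeta=\exp(-\log^2n)$ and
$$S=\{x:\ 0<V_*(x)\le\zeta^2,\ \|x\|\le n^2\}.$$
Fix two score vectors, possibly equal, with all $D_i^{(s)}\ge c$. Let $i(x)$ minimize $V_i(x)$, and define
$$h_s(x)=\frac{N^{(s)}_{i(x)}(x)^2}{nD^{(s)}_{i(x)}},\qquad h=\min(h_1,h_2).$$

**Lemma A.3.** *We have $P(S)\ge n^{-C}\zeta^2P_0$ and $n^{-C}\le\mathbb E(h_s\mid S)\le n^C$. For fixed $K'$, uniformly in $\zeta^{-3}\le y\le e^{K'm}$,*
$$P\big\{\min_s\widehat u^{(s)}(x)>y\big\}=\frac{P(S)}{y\zeta^2}\big\{\mathbb E(h\mid S)+O(\zeta^{1/2})\big\}.\tag{7}$$

*Proof. Step 1: the mass of $S$.* By [16], the Cheeger constant of a product measure $\mu^{\otimes n}$ is at least $1/(2\sqrt6)$ times that of $\mu$. The latter is positive for a log-concave law on the line. So the $t$-neighbourhood of $\{V_*\le0\}$ has probability at least $\min\{1/2,(1+ct)P_0\}$.

Take $t=n^{-3}\zeta^2$. The added points with $\|x\|\le n^2$ lie in $S$. Since $P(\|x\|>n^2)\le n\exp(-cn^{3/2})$ and $e^{-Cm}\le P_0\to0$, the first claim follows.

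*Step 2: regular points.* Call $x$ *regular* if $\|x\|\le n^2$ and
$$\|c_1M_ix+c_2M_lx\|\ge n^{-6},\qquad\|c_1M_ix+c_2M_ia^{(s)}\|\ge n^{-6}$$
for all $i\ne l$, both $s$ and all $c_1^2+c_2^2=1$. We claim that
$$P(x\text{ is not regular})\le e^{-cm\log n}.\tag{8}$$

The $k$th coordinate of the first vector is
$$(c_1w_{ik}+c_2w_{lk})x_k-c_1t_1w_{ik}-c_2t_2w_{lk},\qquad t_1=w_i'x,\quad t_2=w_l'x,$$
where $|t_1|,|t_2|\le n^2$. Take an $n^{-10}$-net for $(c_1,c_2,t_1,t_2)$ with at most $n^C$ points. By Lemma A.1(d), a violation near a given net point confines $cm$ coordinates of $x$ to fixed intervals of length $C/n$. This has probability at most $(C/n)^{cm}$.

For the second vector, $\|M_ia\|\ge D_i/\|a\|\ge c/\sqrt n$, so a violation requires $|c_1|>n^{-3}$. Then $|c_1w_{ik}|\ge n^{-5}$ for $cm$ indices $k$, and the same argument applies. This proves (8). The bound (8) is smaller than $\zeta^3P_0/y$, and we absorb it into the error terms below.

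*Step 3: a flow.* Let $\Phi^i_t$ be the flow of the vector field $\nabla V_i/\|\nabla V_i\|^2$, where $\nabla V_i=2M_ix$. Consider starting points with $\|x\|\le2n^2$ and $\|M_ix\|\ge n^{-7}$. Within distance $n^{-8}$ of such a point, the field, its divergence and the Lipschitz constant of $\log f^{\otimes n}$ are at most $n^C$. Hence, for a large constant $C_1$ and $|t|\le n^{-C_1}$,
$$V_i(\Phi_t^ix)=V_i(x)+t,\qquad\|\Phi_t^ix-x\|\le n^C|t|,$$
and the injective map $\Phi^i_t$ changes probabilities by a factor $1+O(n^C|t|)$.

*Step 4: two small quantities.* Let $g$ be $V_l$ with $l\ne i$, or $N_i^{(s)}$. We claim that, for $\delta\le\zeta$ and $\delta'>0$,
$$P(x\text{ regular},\ |V_i|\le\delta,\ |g|\le\delta')\le n^C\delta\delta'P_0 .\tag{9}$$

Partition $\mathbb R^n$ into cubes of side $n^{-C_2}$, with $C_2$ large. Keep the cubes that contain a regular point with $|V_i|\le\zeta$. The flow for time $-n^{-C_1}$ maps their union into $\{V_i\le0\}$, so the union has probability at most $2P_0$.

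On each kept cube the density varies by a factor of at most two. At its regular point, both singular values of the Jacobian of $(V_i,g)$ are at least $n^{-6}$. By the Cauchy–Binet formula, some $2\times2$ minor is at least $n^{-13}$ in modulus. The Jacobian has entries at most $n^2$ and varies by at most $n^{1-C_2}$ over the cube. So on every slice in these two coordinates, $(V_i,g)$ is injective with determinant at least $n^{-13}/2$ in modulus. The event in (9) therefore occupies a fraction at most $n^C\delta\delta'$ of each cube, which proves (9).

Taking $g=N_i^{(s)}$, $\delta=\zeta^2$ and $\delta'$ a sufficiently small power of $n$, we obtain $\mathbb E(h_s\mid S)\ge n^{-C}$ from Step 1. The upper bound holds because $\|x\|\le n^2$ on $S$.

*Step 5: the tail.* Let
$$F_i=\{z:\ V_i(z)=0,\ V_l(z)\ge\zeta\text{ for }l\ne i,\ \|z\|\le2n^2,\ \|M_iz\|\ge n^{-7}\}.$$
Let $\nu$ be the measure on $\bigcup_iF_i$ with density $f^{\otimes n}/\|\nabla V_i\|$ relative to surface measure on $F_i$. For $\delta\le\zeta^2$, the tubes $\{\Phi_t^iz:z\in F_i,\ 0<t\le\delta\}$ are disjoint. In the coordinates $(z,t)$, the law of $x$ on them is $\{1+O(n^Ct)\}\,\nu(dz)\,dt$.

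A regular point with $0<V_*\le\delta$ lies in a tube unless a second $V_l$ is at most $2\zeta$. By (9), these exceptions have probability at most $n^C\zeta\delta P_0$. On the tubes,
$$\widehat u^{(s)}(\Phi^i_tz)=h_s(z)/t+O(n^C/\zeta).$$

For regular $x$, the inequality $\widehat u^{(s)}(x)>y$ forces $0<V_*\le n^C/y\le\zeta^2$. Take $\delta=n^C/y$ and integrate over $t$ to get
$$y\,P\{\min_s\widehat u^{(s)}>y\}=\{1+O(n^C\zeta)\}\int h\,d\nu+O(n^C\zeta P_0).$$
Taking $\delta=\zeta^2$ instead shows that $\nu$ has total mass $O\{\zeta^{-2}P(S)\}$, and that
$$\zeta^{-2}\,\mathbb E(h;S)=\int h\,d\nu+O\big[n^C\zeta\{P_0+\zeta^{-2}P(S)\}\big].$$
By Step 1, $P_0\le n^C\zeta^{-2}P(S)$. Comparing the last two displays proves (7). ∎

### A.4 Proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* The order of $\Lambda$ is given by Lemma A.2(a). Condition on scores with $\min_iD_i\ge c$.

For (i), Lemma A.2(a) with $\epsilon/2$ shows that, with probability tending to one, all columns satisfy $V_*\ge c$ and $R\le C$. On this event,
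$$n\widehat u(x)\asymp\|N(x)\|^2,\qquad N(x)=H\,\mathrm{diag}(a)\,x-\mathrm{diag}(Ha)\,Hx .\tag{10}$$
A unit vector $e$ in the range of $H$ satisfies $|e_k|\le\sqrt{w_{kk}}\le Cm^{-1/2}$. By Bernstein's inequality, each of $|e'\mathrm{diag}(a)x|$ and $|e'x|$ exceeds $t$ with probability at most $2\exp\{-c\min(t^2,t\sqrt m)\}$. Take a union bound over a $1/2$-net of $5^L$ such vectors and over the $p$ columns. Since $L+\log p\le Cm$ and $\|Ha\|_\infty\le C$, the largest value of $\|N\|^2$ is $O_p(L+\log p)$.

For (ii), Lemmas A.2(a) and A.3 give $P(S)=e^{-\Lambda+o(\Lambda)}$, and then
$$P\{\widehat u(x)>y\}=y^{-1}e^{-\Lambda+o(\Lambda)}.$$
Take $\log y=\log p-\Lambda\pm\eta\Lambda$ with $0<\eta<\epsilon$, which lies in the range of Lemma A.3. The number of exceedances is binomial with mean $e^{\mp\eta\Lambda+o(\Lambda)}$. With probability tending to one, it is zero for the upper sign and exceeds $n$ for the lower sign. ∎

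*Proof of Corollary 2.2.* By symmetry, $Q_{\tau,Y}=0$ and $P(Y>0\mid T)=1/2$. Conditions (C1)–(C5) of [1] hold, with smoothness index one in (C3). The utility $u_0$ is a positive constant and all other utilities vanish. Since $Ln^{-2\kappa}\asymp n^{-1/40}$, condition (C6) and the separation conditions hold. Condition (C7) holds with $\iota=1/4$.

The quantities $L^{-3}n$, $L^{-2}n^{1-4\kappa}$ and $L^{-4}n$ have orders $n^{0.7}$, $n^{0.55}$ and $n^{0.6}$, all larger than $\log p$. So the dimension condition in Theorem 2.2 of [1] holds, and the error probabilities claimed in its Theorems 2.1 and 2.3 tend to zero. The latter theorem would bound the selected model size by $O(n^{1/40})$.

With $A_k=I(Y_k>0)$ we have $\|a-A\|^2=O_p(\sqrt n)$. The Cauchy–Schwarz and Hoeffding inequalities give $D_i\to1/4$ uniformly in probability, so (A3) holds. Likewise the fitted variances of $X_0$ tend uniformly to $1/3$, so $\widehat u_0=O_p(1)$. Finally $\Lambda\asymp n^{0.45}=o(\log p)$, and Theorem 2.1(ii) applies. ∎

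### A.5 Proof of Theorem 3.1

Under (A4), write $\sigma_s^2=\mathrm{Var}(A_1^{(s)})$. Since $\max_i\|w_i\|\,\|a^{(s)}-A^{(s)}\|=O_p(m^{-1/2}n^{1/4})=o_p(1)$, Hoeffding's inequality gives
$$\max_i|D_i^{(s)}-\sigma_s^2|=o_p(1).\tag{11}$$
Thus (A3) holds, and (10) holds for all columns with probability tending to one. Choose $y$ with $L+\log n\ll y\ll\log p$.

*Every list member has a large numerator.* We have $\sum_iN_i(x)=x'(I-H)a$. The vector $(I-H)a$ has bounded entries and squared norm $\sum_iD_i\ge cn$. Split its coordinates into $\lceil y\rceil$ blocks, each with squared norm at least $cn/y$. By symmetry and the Paley–Zygmund inequality, each block contributes at least $c\sqrt{n/y}$ with probability at least $c$. Hence $P(\|N\|^2\ge cy\mid a)\ge e^{-Cy}$. Since $pe^{-Cy}\gg n$, (10) shows that, with probability tending to one, every member of either list has $\|N^{(s)}\|^2\ge c_0y$ for a constant $c_0>0$.

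*No given predictor is likely to be such a member.* Now condition on the predictors, with $R\le C$ in every column. The linear map $a\mapsto N$ is $H\,\mathrm{diag}(x)-\mathrm{diag}(Hx)H$. It has rank at most $2L$ and annihilates constants. Its norm is bounded, because $\|Hx\|_\infty^2\le CR$ and, for a unit vector $e$,
$$\sum_k(He)_k^2x_k^2\le C\sum_{i,k}|w_{ik}|e_i^2x_k^2\le CR .$$

Let $\mathbb Q$ be the product law of $(A_k)_{k\le n}$. In Cases (a) and (b), the law of $(a^{(1)},a^{(2)})$ is $\mathbb Q$ conditioned on the two coordinate sums. The conditioning event has $\mathbb Q$-probability at least $c/n$.

Let $E_{sj}$ be the set of values of $a^{(s)}$, with the prescribed sum, for which $j\in\widehat{\mathcal M}_s$ and column $j$ has $\|N^{(s)}\|^2\ge c_0y$. Let $q_{sj}$ be the conditional probability that $a^{(s)}\in E_{sj}$. Then $\mathbb Q(A^{(s)}\in E_{sj})\le q_{sj}$ and $\sum_jq_{sj}\le d$. A net argument with Hoeffding's inequality gives
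$$q_{sj}\le Cn\,5^{2L}e^{-cy}\le e^{-c'y}.$$

*Joint membership.* Expanding in products of the standardized bits gives
$$\mathbb E_{\mathbb Q}\,g_1(A^{(1)})g_2(A^{(2)})=\sum_{I}r^{|I|}\widehat g_1(I)\widehat g_2(I)\le\|g_1\|_2\|\mathsf T_rg_2\|_2 ,$$
where $\mathsf T_r$ multiplies the coefficient of index set $I$ by $r^{|I|}$. The general hypercontractivity theorem [17, Chapter 10] states that $\|\mathsf T_rg\|_2\le\|g\|_{q/(q-1)}$ if $q>2$ and $0\le r\le(q-1)^{-1/2}\theta^{1/2-1/q}$, where $\theta$ is the smallest atom of a coordinate. Since $0\le r<1$, this holds for some $q>2$. Applying it to the indicators of $E_{1j}$ and $E_{2j}$, we find
$$\sum_jP(a^{(1)}\in E_{1j},\,a^{(2)}\in E_{2j})\le Cn\sum_jq_{1j}^{1/2}q_{2j}^{1-1/q}\le Cnd\,e^{-cy}\to0 .\qquad∎$$

### A.6 Proof of Theorem 3.2

Let $\Pi$ be the law on $S$ with density proportional to $\|M_{i(x)}x\|^2$ relative to $P$, and write $v=v_{i(x)}$. This law does not depend on the responses. By Lemmas A.2 and A.3,
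$$\mathbb E(\|M_{i(x)}x\|^2;S)\asymp P(S)/m,$$
and negligible events have $\Pi$-probability at most $\exp(-n^c)$. Let $k(x)$ maximize $|x_k|$.

**Lemma A.4.** *If $\alpha<2$, then $\max_k\Pi\{k(x)=k\}\to0$.*

*Proof.* Write $\mathcal J_k=\mathcal J_k(0.01)$. By Lemma A.2(b), it suffices to show that $P(S\cap\mathcal J_k)=o\{P(S)\}$ uniformly in $k$.

Take a point of $S\cap\mathcal J_k$ with $x_k=t_0>0$; negative values are treated in the same way. Hold the other coordinates fixed, and let $x_k=t>0$ vary over $0.9\le w_*t^2\le1.1$. On this range $|V_i-1-w_{ik}t^2|\le0.02$ for all $i$. Therefore every row attaining $V_*$ has $w_{ik}\le-w_*/2$. Since $\partial V_i/\partial t=2w_{ik}(t-w_i'x)$, the function $V_*$ decreases with slope of exact order $m^{-1/2}$. The section of $S$ on this range thus lies within $C\zeta^2\sqrt m$ of $t_0$.

Let $|T_l-T_k|\le n^{-1}\log^2n$, and exchange coordinates $k$ and $l$. By Lemma A.1(b), each $V_i$ changes by $O(m^{-1}\log^2n)$. The new $V_*$ therefore passes from above $\zeta^2$ to below zero within the window $|t-t_0|\le m^{-1/2}\log^3n$. It is $Cm^{-1/2}$-Lipschitz, so it lies in $(0,\zeta^2]$ on a subset of the window of length at least $c\zeta^2\sqrt m$.

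By log-concavity, the slope of $\log f$ on the window is $O(m^{(\alpha-1)/2})$. As $\alpha<2$, the density $f$ is constant there up to a factor $1+o(1)$. Integrating over the other coordinates and using exchangeability gives
$$P\{S,\ k(x)=l\}\ge c\,P(S\cap\mathcal J_k).$$
There are at least $c\log^2n$ such indices $l$, and the events on the left are disjoint. ∎

*Reduction to projections.* Put $\Gamma=\mathbb E(\|M_{i(x)}x\|^2;S)/(n\zeta^2)$, so that $\Gamma=e^{-\Lambda+o(\Lambda)}$. Given the scores, (7) becomes
$$P\{\min_s\widehat u^{(s)}>y\}=\frac\Gamma y\Big\{\int\min_s\frac{(v'a^{(s)})^2}{D^{(s)}_{i(x)}}\,d\Pi+o(1)\Big\}.\tag{12}$$
The unit vector $v$ is orthogonal to constants. So exchangeability gives, uniformly in $v$,
$$\mathbb E\{v'(a^{(s)}-A^{(s)})\}^2\le2\,\mathbb E\|a^{(s)}-A^{(s)}\|^2/n\to0 .$$
Let $\xi_l\in\mathbb R^2$ be $A_l$ with standardized components, and let $\psi(g_1,g_2)=\min(g_1^2,g_2^2)$. By the last display and (11), the integral in (12) equals $W+o_p(1)$, where
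$$W=\int\psi\Big(\sum_lv_l\xi_l\Big)\,d\Pi .$$
Here and below, $v_l$ denotes the $l$th coordinate of $v$.

*The limit of $W$.* We use the two-copy argument familiar from the theory of random projections [18]. If $\alpha=2$, set $v^\circ=v$ and $\gamma(x)=0$. If $\alpha<2$, let $v^\circ$ be $v$ with coordinate $k(x)$ replaced by zero, and set $\gamma(x)=\gamma_{i(x)}$.

Draw $x$ and $\bar x$ independently from $\Pi$. Apply Lemma A.2(b) with $e$ equal to each coordinate vector, and then with $e$ proportional to $\bar v^\circ$. It gives, in probability,
$$\|v^\circ\|_\infty\to0,\qquad(v^\circ)'\bar v^\circ\to0,\qquad\|v^\circ\|^2-\{1-\gamma(x)\}\to0 .$$
For $\alpha<2$, Lemma A.4 also gives $k(x)\ne k(\bar x)$ with probability tending to one.

Consider any sequence of pairs with these properties, along which $\gamma(x)\to\gamma$ and $\gamma(\bar x)\to\bar\gamma$. Separate the two exceptional coordinates, if present, and apply Lindeberg's theorem to the rest. The vectors $\sum_lv_l\xi_l$ and $\sum_l\bar v_l\xi_l$ are then asymptotically independent. Up to an overall sign, the first has the limit law of $\sqrt\gamma\,\xi+\sqrt{1-\gamma}\,Z$, and the second has the corresponding law with $\bar\gamma$.

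The function $\psi$ is even and continuous, and the sums have bounded eighth moments. By a subsequence argument,
$$\mathbb E_\xi\Big[\Big\{\psi\Big(\sum_lv_l\xi_l\Big)-\Omega(\gamma(x))\Big\}\Big\{\psi\Big(\sum_l\bar v_l\xi_l\Big)-\Omega(\gamma(\bar x))\Big\}\Big]$$
is bounded and tends to zero in $\Pi\otimes\Pi$-probability. Its integral is $\mathbb E(W-\Omega_n)^2$, where $\Omega_n=\int\Omega(\gamma(x))\,d\Pi$. Hence $W=\Omega_n+o_p(1)$. The same argument with two equal score vectors gives the limit one. Conditionally on the scores, we therefore have
$$P(\widehat u^{(s)}>y)=\frac\Gamma y\{1+o_p(1)\},\qquad P(\min_s\widehat u^{(s)}>y)=\frac\Gamma y\{\Omega_n+o_p(1)\}.$$

*Counting.* Let $y_\pm=(1\pm\eta)p\Gamma/d$, which lie in the range of Lemma A.3. Given the scores, the exceedance counts are binomial, and $d\to\infty$. So with probability tending to one,
$$\{j:\widehat u_j^{(s)}>y_+\}\subset\widehat{\mathcal M}_s\subset\{j:\widehat u_j^{(s)}>y_-\},\qquad s=1,2 .$$
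The numbers of joint exceedances of $y_\pm$ are $d\{\Omega_n/(1\pm\eta)+o_p(1)\}$. Letting $\eta\to0$ gives
$$|\widehat{\mathcal M}_1\cap\widehat{\mathcal M}_2|/d=\Omega_n+o_p(1).$$

*The constants.* For standardized variables $G_1,G_2$ with correlation $r$,
$$\mathbb E\min(G_1^2,G_2^2)=1-\tfrac12\,\mathbb E\,|G_1-G_2|\,|G_1+G_2| .$$
In the Gaussian case, $G_1-G_2$ and $G_1+G_2$ are independent with variances $2(1\mp r)$. Thus $\Omega(0)=1-(2/\pi)\sqrt{1-r^2}$, which proves (i).

For (ii), take $\omega_i=\Pi\{i(x)=i\}$. Their concentration follows from Lemma A.2(b). The Cauchy–Schwarz inequality gives $\Omega(\gamma)\ge1-\sqrt{1-r^2}$. Finally, $\Omega$ is continuous and positive on $[0,1)$, and $\gamma_i\le1-c$ by Lemma A.1. Hence $\Omega_n$ is bounded away from zero. ∎
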